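# Optimal Differentially Private Release of Penetration Levels in Networked Epidemic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The level of penetration of a community in a networked SIS or SIR model measures how much of it an epidemic reaches. A private reproduction number bounds this level in only one, unidentified, community. We ask how accurately the levels themselves can be published when the graph is public and its symmetric weights are protected up to Frobenius distance $k$. The levels are not Lipschitz in the weights, but we show that their squares are. On every connected graph the Lipschitz constant has order $\sqrt\Lambda$, where $\Lambda$ is the largest $\ell_3$-norm of the boundary degrees of a connected set of nodes. For small $k/\epsilon$, the minimax error for any one community is therefore $\Theta(\Lambda^{1/4}\sqrt{k/\epsilon})$. The factor $\Lambda^{1/4}$ has order $1$ on a path, $n^{1/12}$ on a cubic graph, and $n^{1/3}$ on a complete graph. Under Gaussian differential privacy, all $n$ levels can be published with this same error. Under pure differential privacy, publishing all levels replaces $\Lambda$ by the number of edges. This last rate is sharp on regular graphs and within a factor $\sqrt{\log n}$ on all graphs.

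## I. Introduction

Networked compartmental models describe an epidemic through a matrix $W$ of interactions between communities. This matrix is often built from travel or contact records, so quantities computed from it need protection. Chen et al. [1] considered a public graph with private weights and gave a differentially private mechanism for the basic reproduction number $R_0=\rho(W)$.

Their motivating application is the *level of penetration*. Building on [2], they show that at a disease-free equilibrium some community has susceptible fraction at most $1/R_0$. This bound does not identify the community and says nothing about the others. A local health authority needs the figure for its own community. How accurately can that figure be published?

For $R_0$, Weyl's inequality gives sensitivity at most $k$ on every graph. Penetration levels are less well behaved. They solve a nonlinear system whose Jacobian degenerates when a weakly connected part of the network is near its own epidemic threshold. This can happen even when $R_0$ is far above $1$.

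In this work we determine the worst-case sensitivity on every graph. Our contributions are:

1. A proof that the squared levels are globally Lipschitz in $W$, with a constant that is sharp up to a universal factor for every graph and every community (Theorems 1 and 2).
2. Mechanisms that publish one level or all levels, with no spectral gap assumption and no bounds on the weights (Theorems 3 and 4).
3. Lower bounds for all mechanisms, which match in the ranges stated in Theorem 5 and separate pure from Gaussian differential privacy.

**Relation to prior work:** Private weights on a public graph go back to Sealfon [3], and we use the Frobenius version from [1]. The sequel [4] privatizes local and cluster reproduction numbers, which indicate where infection is growing. Li, Nguyen, and Vullikanti [5] study outbreak size under edge privacy, proving hardness on general graphs and giving an algorithm for expanders. Hod et al. [6] evaluate epidemic simulations on node-private synthetic networks empirically. To our knowledge, minimax rates for community-level equilibria under weight adjacency have not been studied.

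Continuity in the contact kernel is known for the SIS equilibrium [7, Prop. 4.7]. It is also known for branching process survival probabilities, which solve the SIR final-size equation [8]. Those results are qualitative, whereas privacy needs a uniform modulus of continuity.

Several of our tools are classical. These are the ground-state substitution, summation over level sets in the manner of Stampacchia, and the cross-multiplication argument for sublinear equations (see [9]). Gaps between pure and relaxed privacy are well known for linear queries [10].

## II. Background and Problem Formulation

### A. Notation

Let $G=(V,E)$ be a connected undirected graph on $n\ge2$ nodes with a self-loop at every node. Let $d_i$ be the number of neighbors of $i$, counting $i$ itself. Put $d_{\max}=\max_i d_i$ and $n_w=\sum_i d_i$. Let $\mathcal W$ be the set of symmetric nonnegative matrices supported on $E$.

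Powers of vectors and inequalities between vectors or matrices are entrywise. We write $\Pi_I$ for projection onto an interval $I$ and $\Phi$ for the standard normal distribution function. The symbols $\lesssim$ and $\asymp$ hide only universal constants.

### B. Networked Epidemic Models

Let $s,x,r\in[0,1]^n$ be the susceptible, infected, and recovered fractions, with $s+x+r=\mathbf 1$. Given a transmission matrix $B$ and a diagonal recovery matrix $\Gamma$, both models have
$$\dot x=\operatorname{diag}(s)Bx-\Gamma x .$$
The SIS model has $r=0$. The SIR model has $\dot r=\Gamma x$, and we take $r(0)=0$. In [1], both $B$ and $W=\Gamma^{-1}B$ are symmetric. On a connected network this forces a common recovery rate, which we also assume.

**Definition 1.** Let $f(x)=x/(1-x)$ for SIS and $f(x)=-\log(1-x)$ for SIR. Given a seed vector $b\ge0$, the vector $z(W)$ of *penetration levels* is the greatest solution in $[0,1)^n$ of
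$$f(z_i)=(Wz)_i+b_i,\qquad i\in V. \tag{1}$$

Existence is shown in Lemma 1 in the Appendix. In both models $f(x)=x+\sum_{m\ge2}f_mx^m$ with $0\le f_m\le1$ and $f_2\ge\frac12$. Hence, for $0\le x\le y<1$,
$$xf'(x)-f(x)\ge \tfrac12x^2,\qquad xf(y)-yf(x)\ge\tfrac12xy(y-x), \tag{2}$$
and
$$f(x)\le x+2x^2\quad\text{for }x\le\tfrac12. \tag{3}$$

When all edge weights are positive and some infection is present initially, $z=\mathbf 1-s(\infty)$.

- For SIS, take $b=0$. Then $z$ is the attracting equilibrium [11].
- For SIR, take $b_i=-\log s_i(0)$. Integrating the dynamics shows that $y=\mathbf 1-s(\infty)$ is a positive solution of (1). Since $y\le z$ and $\sum_i[y_if(z_i)-z_if(y_i)]=b^T(y-z)\le0$, inequality (2) gives $y=z$. The case $b=0$ is the limit of a vanishing initial infection.

### C. Differential Privacy

**Definition 2.** Matrices $W,W'\in\mathcal W$ are *adjacent* if $\|W-W'\|_F\le k$. A mechanism $\mathcal M$ is *$\epsilon$-differentially private* ($\epsilon$-DP, or pure DP) [12] if, for all adjacent $W,W'$ and all events $S$,
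$$\mathbb P[\mathcal M(W)\in S]\le e^\epsilon\,\mathbb P[\mathcal M(W')\in S].$$
It is *$\epsilon$-Gaussian differentially private* ($\epsilon$-GDP) [13] if instead
$$\Phi^{-1}\big(\mathbb P[\mathcal M(W)\in S]\big)\le\Phi^{-1}\big(\mathbb P[\mathcal M(W')\in S]\big)+\epsilon .$$

We use the following standard facts [12], [13]. Suppose a query changes by at most $\Delta_p$ in $\ell_p$-norm between adjacent inputs. Adding independent Laplace noise of scale $\Delta_1/\epsilon$ is $\epsilon$-DP. Adding independent Gaussian noise of standard deviation $\Delta_2/\epsilon$ is $\epsilon$-GDP. Post-processing preserves both notions, and pure privacy parameters add under adaptive composition.

### D. Setup for Private Analysis

The graph, the model, and $b$ are public, and $W$ is private. Throughout, $\kappa=k/\epsilon$. For a set $A\subseteq V$ of communities, define
$$\mathcal E_{\rm DP}(A)=\inf_{\mathcal M}\ \sup_{W\in\mathcal W}\ \max_{i\in A}\ \mathbb E\,|\mathcal M(W)_i-z_i(W)|,$$
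where the infimum is over $\epsilon$-DP mechanisms. Define $\mathcal E_{\rm GDP}(A)$ in the same way for $\epsilon$-GDP mechanisms.

### E. Problem Statement

**Problem 1.** Determine, in terms of $G$, the sensitivity of the penetration levels to the weights.

**Problem 2.** Design private mechanisms that publish one level or all levels.

**Problem 3.** Determine the minimax errors $\mathcal E_{\rm DP}$ and $\mathcal E_{\rm GDP}$.

## III. Sensitivity Analysis of Penetration Levels

Problem 1 is governed by one graph parameter.

**Definition 3.** For $C\subseteq V$ and $j\in C$, let $e_C(j)$ be the number of neighbors of $j$ outside $C$. The *exposure* of $G$ is
$$\Lambda=\max_{C:\ G[C]\text{ connected}}\Big(\sum_{j\in C}e_C(j)^3\Big)^{1/3}.$$

It satisfies $1\le d_{\max}-1\le\Lambda\le\|d\|_3\le n_w$.

**Theorem 1.** *In both models, for all $b\ge0$ and $W,W'\in\mathcal W$,*
$$\|z(W)^2-z(W')^2\|_2\le25\,\Lambda^{1/2}\,\|W-W'\|_F, \tag{4}$$
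$$\|z(W)^2-z(W')^2\|_{3/2}\le4\,\|d\|_3^{1/2}\,\|W-W'\|_F. \tag{5}$$

*Proof:* See Appendix A. ∎

Any single coordinate already attains (4) up to a constant. Put $a_G=1/64$ if $G$ is complete, and $a_G=n^{-8/3}/24$ otherwise.

**Theorem 2.** *Let $b=0$. For every $o\in V$ and $0<a\le a_G$, there are $W^0,W^1\in\mathcal W$ with entries at most $2$ such that*
$$z_o(W^0)=0,\qquad z_o(W^1)\ge a,\qquad \|W^1-W^0\|_F\le144\,a^2\Lambda^{-1/2}.$$

*Proof:* See Appendix B. ∎

In the construction, a connected set of communities sits exactly at threshold, with a Perron vector that peaks at $o$. The set collects infection along its whole boundary and concentrates it at $o$. A community with few neighbors is therefore as sensitive, to small perturbations, as any other.

**Remark 1.** Symmetry is essential. On a path, take $w_{11}=2$, $w_{21}=h\le1$, and $w_{ii}=w_{i+1,i}=1$ for $i\ge2$, with all other entries zero and $b=0$. Then $z_n=0$ when $h=0$. Repeated use of Lemma 1(d) gives $z_n\ge\frac12h^{2^{-(n-1)}}$. Such cascades are familiar from decomposable branching processes [14]. With symmetric weights on a path, $\Lambda\le2$, so the exponent is $1/2$ and the constant does not depend on $n$.

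## IV. Privacy Mechanisms for Penetration Levels

### A. Output Perturbation Mechanism

Theorem 1 allows us to add noise to the squared levels. Let $L=\min\{25\Lambda^{1/2},4\|d\|_3^{1/2}\}$. Any public upper bound on $L$ may be used in its place.

**Mechanism 1.** Publish $\tilde z_i=\big(\Pi_{[0,1]}(z_i(W)^2+\xi_i)\big)^{1/2}$, with independent noise $\xi_i$, in one of three ways:

- (a) for one community, with Laplace noise of scale $\sigma=\kappa L$;
- (b) for all communities, with Gaussian noise of standard deviation $\sigma=\kappa L$;
- (c) for all communities, with Laplace noise of scale $\sigma=4\kappa\,n^{1/3}\|d\|_3^{1/2}$.

**Theorem 3.** *Versions (a) and (c) are $\epsilon$-DP, and version (b) is $\epsilon$-GDP. Every published level satisfies*
$$\mathbb E|\tilde z_i-z_i|\le\min\{\sqrt\sigma,\ \sigma/z_i\}.$$

*Proof:* See Appendix C. ∎

In particular, the error is linear in $k/\epsilon$ for heavily affected communities.

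### B. A Multiscale Mechanism for Irregular Graphs

Version (c) loses accuracy when the degrees are very unequal. Our second mechanism publishes the high levels first and then holds them fixed, so that they no longer amplify changes in the weights.

For $U\subseteq V$ and $c\in(0,1]^n$, let $Y(W;U,c)$ be the greatest fixed point in $[0,1]^n$ of
$$T(y)_i=\begin{cases}\min\{c_i,\ f^{-1}((Wy)_i+b_i)\},& i\in U,\\ c_i,& i\notin U.\end{cases} \tag{6}$$
Nodes outside $U$ are frozen, and nodes in $U$ are capped. Note that $z(W)=Y(W;V,\mathbf 1)$.

**Mechanism 2.** Let $\tau=n_w^{1/4}\sqrt{\kappa\log n}$ and $t_r=2^{-r}$. Let $N\ge0$ be the least integer with $t_N\le\tau$. Start with $U=V$ and $c=\mathbf 1$. For $r=0,\dots,N-1$:

1. Compute $y=Y(W;U,c)$.
2. Draw independent Laplace variables $\xi^r_1,\dots,\xi^r_n$ of scale $\sigma_r=18\kappa\sqrt{n_w}\,t_r\,(t_r/t_N)^{1/2}$.
3. For each $i\in U$, set $c_i=\big(\Pi_{[t_{r+1}^3,\,t_r^3]}(y_i^3+\xi_i^r)\big)^{1/3}$. Remove $i$ from $U$ if $c_i>t_{r+1}$.

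Finally, publish $\tilde z=c$.

**Theorem 4.** *Mechanism 2 is $\epsilon$-DP, and for every $W\in\mathcal W$ and $b\ge0$,*
$$\mathbb E\max_{i\in V}|\tilde z_i-z_i|\lesssim n_w^{1/4}\sqrt{\kappa\log n}.$$

*Proof:* See Appendix D. ∎

### C. Optimal Privacy-Accuracy Tradeoffs

We now compare these mechanisms with all others.

**Theorem 5.** *Let $b=0$ and $0<\epsilon\le1$. The following hold in both models.*

*(i) For every $o\in V$, if $\mathcal E$ is any of $\mathcal E_{\rm DP}(\{o\})$, $\mathcal E_{\rm GDP}(\{o\})$, and $\mathcal E_{\rm GDP}(V)$, then*
$$\min\{a_G,\ \Lambda^{1/4}\sqrt\kappa\}\ \lesssim\ \mathcal E\ \le\ 5\,\Lambda^{1/4}\sqrt\kappa .$$
*In particular, on the complete graph $\mathcal E\asymp\min\{1,n^{1/3}\sqrt\kappa\}$ for all $\kappa$.*

*(ii) For all $\kappa$,*
$$\min\{1,\ n_w^{1/4}\sqrt\kappa\}\ \lesssim\ \mathcal E_{\rm DP}(V)\ \lesssim\ n_w^{1/4}\sqrt\kappa\,\min\Big\{\sqrt{\log n},\ \Big(\frac{n\,d_{\max}}{n_w}\Big)^{1/6}\Big\}.$$

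*Proof:* See Appendix E. ∎

**Remark 2.** In [1], edge weights are positive and lie in public intervals. Our upper bounds apply to any such intervals. Our lower bounds use only weights in $[0,2]$, and they persist for the intervals $(0,3]$. To see this, add $\eta$ to every edge weight and let $\eta\downarrow0$, using Theorem 1.

**Remark 3.** One could instead solve (1) with the bounded Gaussian matrix $\tilde W$ of [1]. For the intervals $(0,3]$, its noise parameter satisfies $\sigma^2\ge\kappa$. Take $b=0$, $\kappa\le1$, and neighbors $o,l$ with $w_{oo}=1$ and $w_{ll}=2$. Let all other weights tend to zero, so that $z_o(W)\to0$. With probability bounded below, $\tilde w_{oo}\ge1$, $\tilde w_{ll}\ge2$, and $\tilde w_{ol}\ge\sqrt\kappa$. Lemma 1(d) then gives $z_o(\tilde W)\ge\kappa^{1/4}/2$. This approach thus misses the optimal order $\kappa^{1/2}$.

## V. Examples

The table gives the order of the minimax error divided by $\sqrt{k/\epsilon}$, for small $k/\epsilon$.

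| Graph | $\Lambda$ | One level, or all levels under GDP | All levels under pure DP |
|---|---|---|---|
| Path or cycle | $1$ | $1$ | $n^{1/4}$ |
| $D$-regular, $D\ge3$ | $Dn^{1/3}$ | $D^{1/4}n^{1/12}$ | $D^{1/4}n^{1/4}$ |
| Star | $n$ | $n^{1/4}$ | $n^{1/4}$, up to $\sqrt{\log n}$ |
| Complete | $n^{4/3}$ | $n^{1/3}$ | $n^{1/2}$ |

Only the lower bound on $\Lambda$ in the second row needs an argument. Here $D$ does not count loops. A connected graph of minimum degree at least three has a spanning tree with at least $n/4$ leaves [15]. Delete each leaf independently with probability $1/2$. The remaining set $C$ is connected, and $\mathbb E\sum_{j\in C}e_C(j)\ge Dn/16$. Hölder's inequality gives $\Lambda\ge Dn^{1/3}/16$.

For a numerical illustration, take the parameters of the Minnesota study in [1], namely $n=87$, $k=0.001$, and $\epsilon=5$. Since $\|d\|_3\le87^{4/3}$, Mechanism 1(a) has $\sigma<0.016$. Whatever the travel data, a chosen county's level is published with expected error below $0.13$. If that level is at least one half, the expected error is below $0.032$.

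## VI. Conclusions

On a symmetric network, squared penetration levels are Lipschitz in the weights, with a constant determined by the exposure of the graph. This gives optimal mechanisms for one community and, under Gaussian privacy, for all communities. Under pure privacy, the cost of publishing all levels is instead set by the number of edges.

Two gaps remain. On general graphs, the bounds in Theorem 5(i) are shown to match only for polynomially small $k/\epsilon$. On irregular graphs, the bounds in Theorem 5(ii) may differ by a factor $\sqrt{\log n}$.

## Appendix

We begin with comparison facts for (6), none of which needs symmetry. Call $y\in[0,1]^n$ a *subsolution* if $y\le T(y)$.

**Lemma 1.**

*(a) The greatest fixed point $Y$ exists and dominates every subsolution. It is nondecreasing in $W$ and $b$. Its value with seed $b+\eta\mathbf 1$ tends to its value with seed $b$ as $\eta\downarrow0$.*

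*(b) Let $\eta=\max_i\sum_j|w_{ij}-w'_{ij}|$ and $0<\theta\le1$. If $\theta c'\le c$ and $\theta(b+\eta\mathbf 1)\le b$, then $\theta Y(W';U,c')\le Y(W;U,c)$.*

*(c) Let $y=Y(W;U,c)$ and $U'\subseteq U$. If $c'=y$ outside $U'$ and $y\le c'\le c$ on $U'$, then $Y(W;U',c')=y$.*

*(d) If $w_{ll}\ge2$, then $z_l\ge1/2$. If $w_{jj}\ge1$ and $\sum_{l\ne j}w_{jl}z_l\ge h/2$ with $0\le h\le1$, then $z_j\ge\sqrt h/2$.*

*Proof.* (a) The map $T$ is continuous and order preserving. Its iterates from $\mathbf 1$ decrease to a fixed point and dominate every subsolution. Monotonicity in $W$ and $b$ follows. As $\eta\downarrow0$, the solutions decrease to a fixed point for seed $b$. This limit is at least the greatest fixed point, so the two are equal.

(b) Concavity gives $\theta f^{-1}(x)\le f^{-1}(\theta x)$. Hence $\theta Y(W';U,c')$ is a subsolution for $(W,U,c)$.

(c) The vector $y$ is a fixed point of the new map, so $y':=Y(W;U',c')\ge y$. Conversely, $y'$ is a subsolution of the old map $T$. On $U'$ this follows from $c'\le c$. Outside $U'$ we have $y'_i=y_i=T(y)_i\le T(y')_i$.

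(d) Since $f(1/2)\le1$, the vector equal to $1/2$ at $l$ and zero elsewhere is a subsolution. For the second claim, (1) gives $f(z_j)-z_j\ge h/2$, and (3) applies. ∎

### A. Proof of Theorem 1

By Lemma 1(a), we may assume that every $b_i$ is positive. Then $z\in(0,1)^n$, and $z$ is continuous in $W$ by Lemma 1(b).

*Step 1: linearization.* Let $J=\operatorname{diag}(f'(z))-W$ and $p=Jz$. By (1) and (2), $p_j\ge z_j^2/2$. For any vector $\phi$, write $\phi_j=z_j\psi_j$. Expanding gives
$$z_j(J\phi)_j=z_jp_j\psi_j+\sum_lw_{jl}z_jz_l(\psi_j-\psi_l). \tag{7}$$
Multiplying by $\psi_j$ and summing shows that $J$ is positive definite. Evaluating (7) at a minimizer of $\psi$ shows that $J\phi\ge0$ implies $\phi\ge0$. Thus $J^{-1}$ is entrywise nonnegative.

By the implicit function theorem, $z$ is $C^1$ along the segment from $W$ to $W'$. Its derivative satisfies $J\dot z=Hz$, where $H=W'-W$. Fix a point of the segment and a vector $u\ge0$, and put $\phi=J^{-1}\operatorname{diag}(z)u\ge0$. Since $J^{-1}$ is symmetric and nonnegative,
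$$\sum_iu_i\,|2z_i\dot z_i|\le2\sum_{j,l}\phi_j|H_{jl}|z_l\le2\sqrt K\,\|H\|_F,\qquad K:=\sum_{(j,l)\in E}\phi_j^2z_l^2 . \tag{8}$$
The sum defining $K$ runs over ordered pairs and includes loops. By duality and integration along the segment, it suffices to prove
$$K\le4\|d\|_3\|u\|_3^2\qquad\text{and}\qquad K\le147\,\Lambda\|u\|_2^2 .$$
For our choice of $\phi$, the left side of (7) equals $z_j^2u_j$.

*Step 2: the first bound.* Multiply (7) by $\psi_j^2$ and sum over $j$. By symmetry of $W$, the double sum equals
$$\tfrac12\sum_{j,l}w_{jl}z_jz_l(\psi_j-\psi_l)(\psi_j^2-\psi_l^2)\ge0 .$$
Hence $\frac12\sum_j\phi_j^3\le\sum_j\phi_j^2u_j$, and Hölder's inequality gives $\|\phi\|_3\le2\|u\|_3$. Therefore $K\le\sum_jd_j\phi_j^2\le4\|d\|_3\|u\|_3^2$. This proves (5).

*Step 3: pairs with $\psi_j\le2\psi_l$.* Multiplying (7) by $\psi_j$ instead gives $\frac12\sum_jz_j\phi_j^2\le\sum_jz_j\phi_ju_j$. By Cauchy–Schwarz and $z\le\mathbf 1$,
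$$\sum_jz_j\phi_j^2\le4\|u\|_2^2 .$$
Suppose $\psi_j\le2\psi_l$. If $z_l\le z_j$, then $\phi_j^2z_l^2\le z_j^2\phi_j^2$. Otherwise $\phi_j^2z_l^2\le4\psi_l^2z_l^4=4z_l^2\phi_l^2$. Since $d_{\max}\le2\Lambda$, these pairs contribute to $K$ at most
$$5d_{\max}\sum_jz_j^2\phi_j^2\le40\,\Lambda\|u\|_2^2 .$$

*Step 4: pairs with $\psi_j>2\psi_l$.* For $\theta\in\{2^m:m\in\mathbb Z\}$, let $\mathcal C_\theta$ be the family of connected components of the subgraph induced by $\{j:\psi_j>\theta\}$. Sum (7) over the nodes of some $C\in\mathcal C_\theta$. Edge terms inside $C$ cancel, and those leaving $C$ are nonnegative. Therefore
$$\frac\theta2\sum_{j\in C}z_j^3\le\sum_{j\in C}z_j^2u_j .$$
The terms with $u_j\le\theta z_j/4$ add up to at most half of the left side. It follows that
$$\theta\sum_{j\in C}z_j^3\le4\sum_{j\in C:\ \theta<4u_j/z_j}z_j^2u_j . \tag{9}$$

Given $j$ with $\psi_j>0$, choose $\theta$ with $\theta<\psi_j\le2\theta$, and let $C\in\mathcal C_\theta$ contain $j$. Every neighbor $l$ with $\psi_j>2\psi_l$ lies outside $C$, and $\phi_j^2z_l^2\le4\theta^2z_j^2$. So the pairs under consideration contribute at most
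$$\begin{aligned}
4\sum_\theta\sum_{C\in\mathcal C_\theta}\theta^2\sum_{j\in C}z_j^2e_C(j)
&\le4\Lambda\sum_\theta\sum_{C\in\mathcal C_\theta}\theta^{4/3}\Big(\theta\sum_{j\in C}z_j^3\Big)^{2/3}\\
&\le4^{5/3}\Lambda\sum_j(z_j^2u_j)^{2/3}\sum_{\theta<4u_j/z_j}\theta^{4/3}\\
&\le\frac{64}{1-2^{-4/3}}\,\Lambda\|u\|_2^2\ \le\ 107\,\Lambda\|u\|_2^2 .
\end{aligned}$$
The first line uses Hölder's inequality and Definition 3. The second uses (9) and subadditivity of $x^{2/3}$. The third sums a geometric series.

Together with Step 3, this gives $K\le147\Lambda\|u\|_2^2$. Since $2\sqrt{147}<25$, inequality (4) follows. ∎

### B. Proof of Theorem 2

*Step 1: a general construction.* Suppose we are given:

- a connected set $C\ni o$ with a spanning tree $\mathcal T$;
- a vector $v\in(0,1]^C$ with $v_o=1$;
- a number $\omega>0$ with $\omega\deg_{\mathcal T}(j)\le v_j^2$ for all $j\in C$.

Write $e_j=e_C(j)$, and assume
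$$P:=\sum_{j\in C}v_j^3\le3,\qquad Q:=\sum_{j\in C}e_jv_j^2\ge\tfrac29\Lambda. \tag{10}$$
The numbers $g_j=Pe_jv_j^2/Q-v_j^3$ sum to zero. Hence there is $\chi\in\mathbb R^C$ with $\min_j\chi_j=0$ and
$$\omega\sum_{l:\ jl\in\mathcal T}(\chi_j-\chi_l)=8a\,g_j,\qquad j\in C. \tag{11}$$
Assume also that $\max_j\chi_j\le1$.

Define the nonzero entries of $W^0$ by
$$w_{jl}=\frac{\omega}{v_jv_l}\ \ (jl\in\mathcal T),\qquad w_{jj}=1-\frac{\omega\deg_{\mathcal T}(j)}{v_j^2}\ \ (j\in C),\qquad w_{ll}=2\ \ (l\notin C).$$
The block of $W^0$ on $C$ is symmetric and fixes $v$. By (1), $\sum_{j\in C}v_j(f(z_j)-z_j)=0$. Since $f(x)>x$ for $x>0$, the vector $z(W^0)$ vanishes on $C$.

Put $\alpha=16a^2P/Q$. Obtain $W^1$ from $W^0$ by giving weight $\alpha v_j$ to every edge $jl$ with $j\in C$ and $l\notin C$. All entries are at most $2$, because $a\le1/64$. By (10),
$$\|W^1-W^0\|_F=\alpha\sqrt{2Q}\le144\,a^2\Lambda^{-1/2}.$$

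Let $y_j=av_j(1+\chi_j)$ on $C$ and $y_l=1/2$ elsewhere. For $l\notin C$ we have $f(y_l)\le1\le(W^1y)_l$. For $j\in C$, (3) and (11) give
$$v_j\big[f(y_j)-(W^0y)_j\big]\le a\omega\sum_{l:\ jl\in\mathcal T}(\chi_j-\chi_l)+8a^2v_j^3=\tfrac12\alpha e_jv_j^2=v_j\big((W^1-W^0)y\big)_j .$$
Thus $y$ is a subsolution for $W^1$, and $z_o(W^1)\ge y_o\ge a$.

It remains to choose the data. Summing (11) over one side $S$ of a tree edge shows that $\chi$ changes across that edge by
$$\frac{8a}{\omega}\Big|\sum_{j\in S}g_j\Big|. \tag{12}$$

*Step 2: arbitrary graphs.* Choose a connected set $C\ni o$ that maximizes $\ell=\|e_C\|_3$. We claim that $\ell\ge\Lambda/3$.

Let $D=d_{\max}-1$. The set $\{o\}$ shows that $\ell\ge1$. A shortest path from $o$ to a node of maximum degree shows that $\ell\ge D-1$. Hence $\ell\ge D/2$.

Let $C^*$ attain $\Lambda$. If $o\notin C^*$, add to $C^*$ a shortest path from $o$. Only one added node has neighbors in $C^*$, so at most $D$ of the numbers $e_{C^*}(j)$ decrease, each by one. Thus $\ell\ge\Lambda-D^{1/3}\ge\Lambda-2\ell$, which proves the claim.

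Take any spanning tree, $\omega=n^{-5/3}$, and $v_j=\max\{e_j/\ell,\,n^{-1/3}\}$ for $j\ne o$. Then $\omega\deg_{\mathcal T}(j)\le n^{-2/3}\le v_j^2$ and $P\le3$. Also $Q\ge\sum_je_j^3/\ell^2=\ell\ge\Lambda/3$. Since $|\sum_{j\in S}g_j|\le P\le3$, formula (12) gives $\max_j\chi_j\le24an^{8/3}\le1$.

*Step 3: complete graphs.* Take $|C|=\lceil n/2\rceil$, the star centered at $o$, $\omega=1/n$, and $v_j=n^{-1/3}$ for $j\ne o$. The condition on $\omega$ holds, $P\le2$, and
$$Q\ge\lfloor n/2\rfloor\lceil n/2\rceil n^{-2/3}\ge\tfrac29n^{4/3}\ge\tfrac29\Lambda .$$
For $j\ne o$ we have $e_jv_j^2/Q\le2/n$, and so $|g_j|\le4/n$. By (12), $|\chi_j-\chi_o|\le32a$. Hence $\max_j\chi_j\le64a\le1$. ∎

### C. Proof of Theorem 3

By Theorem 1 and $\|\cdot\|_2\le\|\cdot\|_{3/2}$, the query $z^2$ has $\ell_2$-sensitivity at most $kL$. The same bound holds for each coordinate. Since $\|\cdot\|_1\le n^{1/3}\|\cdot\|_{3/2}$, its $\ell_1$-sensitivity is at most $4kn^{1/3}\|d\|_3^{1/2}$. This proves the privacy claims.

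For accuracy, $|\tilde z_i-z_i|(\tilde z_i+z_i)\le|\xi_i|$. Hence $|\tilde z_i-z_i|\le\min\{|\xi_i|^{1/2},|\xi_i|/z_i\}$. Now use $\mathbb E|\xi_i|\le\sigma$ and Jensen's inequality. ∎

### D. Proof of Theorem 4

**Lemma 2.** *If $c_i=t$ for all $i\in U$, then for $W,W'\in\mathcal W$,*
$$\|Y(W;U,c)^3-Y(W';U,c)^3\|_1\le6t\sum_{i,j}|w_{ij}-w'_{ij}|.$$

*Proof.* We may assume that every $b_i$ is positive. By passing through the entrywise minimum of the two matrices, we may also assume $W\le W'$. Let $y\le y'$ be the two fixed points.

For $i\in U$, put $\nu_i=(Wy)_i+b_i-f(y_i)\ge0$, and define $\nu_i'$ likewise. If $\nu_i>0$, then $y_i=y_i'=t$ and $\nu_i'\ge\nu_i$. Hence $y_i\nu_i'\ge y_i'\nu_i$ in all cases. Using this, (2), and $b_i(y_i-y_i')\le0$, we get
$$\frac12\sum_{i\in U}y_iy_i'(y_i'-y_i)\le\sum_{i\in U}y_i\big((W'-W)y'\big)_i+\sum_{i\in U}\sum_{j}w_{ij}(y_iy_j'-y_i'y_j).$$
In the last sum, the terms with $j\in U$ cancel by symmetry. Those with $j\notin U$ are nonpositive, because $y_j=y_j'$. Since $y'^3-y^3=3yy'(y'-y)+(y'-y)^3$ entrywise,
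$$\|y'^3-y^3\|_1\le6t\sum_{i,j}(w'_{ij}-w_{ij})+\|y'-y\|_3^3 .$$
Apply this to $m$ equal pieces of the segment from $W$ to $W'$, and add the results. By Lemma 1(b), each increment of $Y$ is $O(1/m)$. The cubic remainders therefore total $O(m^{-2})$, and we let $m\to\infty$. ∎

*Privacy.* In round $r$, the pair $(U,c)$ is determined by earlier noisy values, and $c=t_r$ on $U$. By Lemma 2 and Cauchy–Schwarz, $y^3$ has $\ell_1$-sensitivity at most $6t_rk\sqrt{n_w}$. Round $r$ thus has privacy parameter $\frac\epsilon3(t_N/t_r)^{1/2}$. These parameters sum to at most $\frac\epsilon3\sum_{m\ge1}2^{-m/2}<\epsilon$.

*Effect of one round.* If $N=0$, the error is at most $1\le\tau$. So assume $N\ge1$, which gives $\tau/2<t_N\le\tau$. Let $(U_r,c^r)$ be the state after $r$ rounds, and let $y^r=Y(W;U_r,c^r)$. Then $y^0=z$. Put $\delta_r=\max_i|\xi_i^r|/t_{r+1}^3$. We claim that
$$\delta_r\le\tfrac12\quad\Longrightarrow\quad e^{-\delta_r}y^r\le y^{r+1}\le e^{\delta_r}y^r. \tag{13}$$

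Define $c_i'=y_i^r$ outside $U_{r+1}$ and $c_i'=\max\{y_i^r,t_{r+1}\}$ on $U_{r+1}$. Outside $U_r$ we have $c'=c^{r+1}$. A node frozen in round $r$ has $(y_i^r)^3>(1-\delta_r)t_{r+1}^3$. A node that remains in $U_{r+1}$ has $(y_i^r)^3\le(1+\delta_r)t_{r+1}^3$. In both cases, the cubes of $c_i'$ and $c_i^{r+1}$ are at least $t_{r+1}^3/2$ and differ by at most $\delta_rt_{r+1}^3$.

Hence $e^{-\delta_r}c'\le c^{r+1}\le e^{\delta_r}c'$. Lemma 1(c) gives $y^r=Y(W;U_{r+1},c')$, and Lemma 1(b) with $W'=W$ then gives (13).

*Total error.* Let $X=\sum_{r<N}t_r\delta_r$. The expected maximum of $n$ standard exponential variables is at most $1+\log n\le3\log n$. Therefore
$$\mathbb EX\le24\log n\sum_{r<N}\frac{\sigma_r}{t_r^2}=432\,\frac{\tau^2}{t_N}\sum_{r<N}\Big(\frac{t_N}{t_r}\Big)^{1/2}\lesssim\tau .$$
It now suffices to show $\|\tilde z-z\|_\infty\le4X+2t_N$. This is clear if $X>1$. Otherwise, let $m\le N$ be the largest index with $t_m\ge X$. For $r<m$ we have $\sum_{l\le r}\delta_l\le X/t_r\le1/2$, so (13) applies in all these rounds.

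A node frozen in a round $r<m$ has $\tilde z_i=y_i^{r+1}\le t_r$. Its error is at most $t_r(e^{X/t_r}-1)\le2X$.

Every other node lies in $U_m$. It has $\tilde z_i\le t_m$ and $z_i\le e^{1/2}y_i^m\le2t_m$. Its error is at most $2t_m\le2\max\{2X,t_N\}$. ∎

### E. Proof of Theorem 5

The upper bounds follow from Theorems 3 and 4. For Mechanism 1(c), use $\|d\|_3^3\le d_{\max}^2n_w$.

*Lower bound in (i).* Since $\mathcal E_{\rm GDP}(V)\ge\mathcal E_{\rm GDP}(\{o\})$, it is enough to treat one community. Apply Theorem 2 with $a=\min\{a_G,\Lambda^{1/4}\sqrt\kappa/12\}$. Then $\|W^1-W^0\|_F\le k/\epsilon$. The two matrices are therefore joined by $\lceil1/\epsilon\rceil\le2/\epsilon$ adjacent steps.

Consider the event $\{\tilde z_o<a/2\}$. If its probability under $W^0$ is at most $1/2$, the expected error at $W^0$ is at least $a/4$. Otherwise, iterate Definition 2. The probability under $W^1$ is then at least $e^{-2}/2$ for DP and at least $\Phi(-2)$ for GDP. Both numbers exceed $1/50$, so the expected error at $W^1$ is at least $a/100$.

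*Lower bound in (ii).* Choose a cut $(C,V\setminus C)$ that contains at least half of the non-loop edges. Put $e_j=e_C(j)$, $I=\{j\in C:e_j\ge1\}$, and $m=\sum_{j\in I}e_j$. Connectivity gives $m\ge n_w/8$. Let $\bar h=\min\{1,\kappa\sqrt m/8\}$.

For $h\in[0,\bar h]^I$, define $W(h)$ as follows. Loops have weight $1$ in $C$ and weight $2$ outside $C$. Each cut edge at $j\in I$ has weight $h_j/e_j$. All other weights are zero. Then
$$\|W(h)-W(h')\|_F=\|h-h'\|_*,\qquad\text{where }\|u\|_*^2=2\sum_{j\in I}u_j^2/e_j .$$
If $h_j=0$, then $z_j=0$. If $h_j=\bar h$, then $z_j\ge\sqrt{\bar h}/2$ by Lemma 1(d).

Given an $\epsilon$-DP mechanism, let $\beta\in\{0,1\}^I$ record which outputs $\tilde z_j$ are at least $\sqrt{\bar h}/4$. Let $p_\beta(h)$ be the probability of $\beta$ on input $W(h)$. Iterating Definition 2 gives $p_\beta(h)\le e^{1+\|h-h'\|_*/\kappa}p_\beta(h')$. Define
$$q_\beta(h)=\inf_{h'}\,e^{\|h-h'\|_*/\kappa}p_\beta(h').$$
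Then
$$e^{-1}p_\beta\le q_\beta\le p_\beta,\qquad q_\beta(h)\le e^{\|h-h'\|_*/\kappa}q_\beta(h').$$
In particular, $q_\beta$ is Lipschitz and hence differentiable almost everywhere. At such a point, take the direction $u_j=\pm e_j$, with the sign of $\partial_jq_\beta$. Since $\|u\|_*=\sqrt{2m}$, we obtain
$$\sum_{j\in I}e_j\,|\partial_jq_\beta|\le\frac{\sqrt{2m}}{\kappa}\,q_\beta .$$
Sum over $\beta$ and average over uniform $h$. Because $\sum_\beta q_\beta\le1$ and $\sum_je_j=m$, some $j\in I$ satisfies
$$\mathbb E_h\sum_\beta|\partial_jq_\beta(h)|\le\frac{\sqrt{2/m}}{\kappa}.$$
By Fubini's theorem, there are points $h^0,h^1$ that agree outside coordinate $j$, with $h^0_j=0$ and $h^1_j=\bar h$, such that
$$\sum_\beta|q_\beta(h^1)-q_\beta(h^0)|\le\frac{\bar h\sqrt{2/m}}{\kappa}\le\frac{\sqrt2}{8}.$$
Consequently,
$$\mathbb P_{h^0}[\beta_j=1]+\mathbb P_{h^1}[\beta_j=0]\ge\sum_\beta\min\{q_\beta(h^0),q_\beta(h^1)\}\ge\frac1e-\frac{\sqrt2}{8}>\frac16 .$$
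At one of these two inputs, the error in community $j$ is at least $\sqrt{\bar h}/4$ with probability at least $1/12$. Hence
$$\mathcal E_{\rm DP}(V)\ge\frac{\sqrt{\bar h}}{48}\gtrsim\min\{1,\ n_w^{1/4}\sqrt\kappa\}.\qquad∎$$
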